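# Separable Smoothing of Superquantiles: Sharp Lower Bounds and Data-Adapted Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The superquantile (or conditional value-at-risk) of $n$ losses is commonly smoothed by adding a separable penalty to its dual representation, since the gradient then comes from one scalar equation. We determine what this convenience costs for linear losses, at levels $p\ge1/2$ such that $k=(1-p)n$ is an integer. We measure a smoothing by the product of its error and the Lipschitz constant of its gradient. We compare it with the best convex smoothing of the whole objective, in the worst case over data matrices of any dimension.

With the same penalty for every data point, as in the work of Laguel, Pillutla, Malick and Harchaoui, the ratio is of order $k+\log(n/k)$. With the best data-dependent penalty for each point, it is of order
$$\min\Big\{\log n,\ \frac{n/k}{\log (n/k)}\Big\}.$$
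This order is attained by entropy plus weighted squares. It does not improve if the penalty may also couple the points through $m-1$ linear forms, for $m\le k/\log^4n$. For $m\ge k\log(n/k)$, the ratio is of order $1+k\log^2(n/k)/m$.

## 1 Introduction

### 1.1 Smoothing the Superquantile or Smoothing the Objective

The superquantile [1] is a standard objective for learning with an aversion to large losses. It is nonsmooth, so fast gradient methods are applied to a smooth surrogate. Laguel, Pillutla, Malick and Harchaoui [2] build such surrogates from two choices. Following [3, 4], they smooth the superquantile alone and leave the losses untouched. They also take a separable dual penalty, which reduces the gradient computation to a one-dimensional problem. Their two examples are the Euclidean and Kullback–Leibler penalties; see also [5, 6].

The alternative is to smooth the whole objective. For linear losses, Samakhoana and Grimmer [7] describe the optimal way to do so, which is a translated Moreau envelope. Evaluating it requires a quadratic program that couples all the data. In this paper, we ask how close one can get to its quality while keeping the one-dimensional oracle of [2].

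Existing lower bounds, such as the logarithmic bounds for the maximum in the $\ell_\infty$ norm [8, 9], concern the outer function alone. They do not address penalties chosen after seeing the data. The closest data-dependent result we know is the little Grothendieck inequality, in the form of Pietsch factorization [10, 11]. It implies that for the $\ell_1$ norm of linear losses, weighted squares lose at most a factor $\pi/2$.

These two facts suggest a loss of order $\log\frac1{1-p}$ for the superquantile. We show that the true loss, for fixed $p$ and large $n$, is almost linear in $\frac1{1-p}$. Our contributions are organized as follows.

- In Section 2, we define the price of separability and state matching upper and lower bounds.
- In Section 3, we prove a Grothendieck-type inequality for the superquantile. It lowers the price of [2], which is at least of order $(1-p)n$, to $O(\log n)$ with an oracle of the same type.
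- In Section 4, we construct data showing that no further improvement in order is possible. The main example has sparse features at many scales.

The Appendix shows how weights can be learned during optimization. Our lower bounds concern smoothings, and not the oracle complexity of arbitrary algorithms.

### 1.2 Smoothings: Review and Notation

Throughout, $k=(1-p)n$ is an integer with $1\le k\le n/2$. We set
$$N=n/k,\qquad L=\log N,\qquad \Lambda=\min\{\log n,\ N/L\}.$$
Note that $L\le\sqrt N$, so $L\le\Lambda$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ stand for, or hide, positive absolute constants. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{osc}=\sup-\inf$.

The superquantile of $u\in\mathbb R^n$ is
$$S(u)=\max_{q\in\Delta}q^\top u,\qquad \Delta=\Big\{q\in[0,1/k]^n:\ \sum_iq_i=1\Big\}.$$
A *penalty with $m$ variables* is a function
$$D(q)=\sum_{i=1}^n\varphi_i(q_i)+\chi(Bq),\qquad B\in\mathbb R^{(m-1)\times n},$$
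where each $\varphi_i$ is closed and convex with domain $[0,1/k]$, and $\chi$ is closed, convex and finite on $B\Delta$. The name comes from the dual expression
$$S_D(u):=\max_{q\in\Delta}\{q^\top u-D(q)\}=\inf_{\eta\in\mathbb R,\ y\in\mathbb R^{m-1}}\Big\{\eta+\chi^*(y)+\sum_i\varphi_i^*\big(u_i-\eta-(B^\top y)_i\big)\Big\}.$$
The case $m=1$ is that of *separable* penalties. A separable penalty is *common* if all the $\varphi_i$ are equal, as in [2]. One example is $\operatorname{Ent}(q)=\sum_iq_i\log q_i$, whose oscillation on $\Delta$ is $L$.

For an integer $1\le t\le n$, let $\|u\|_{(t)}$ be the mean of the $t$ largest $|u_i|$. This norm is nonincreasing in $t$, and its dual unit ball is
$$K_t=\{h:\ \|h\|_1\le1,\ \|h\|_\infty\le1/t\}.$$
For $A\in\mathbb R^{n\times d}$ with rows $a_i$, we put
$$G_t(A)=\max_{\|w\|\le1}\|Aw\|_{(t)}=\max_{h\in K_t}\|A^\top h\|=\frac1t\max_{|U|=t,\ \pm}\Big\|\sum_{i\in U}\pm a_i\Big\|,\qquad G(A)=G_k(A).$$

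We will use Sudakov's inequality [12, Sec. 7.4]: if $M$ centered jointly Gaussian variables are at pairwise $L^2$ distance at least $\delta$, their expected maximum is at least $c\delta\sqrt{\log M}$.

## 2 The Price of Separability

We first state the results, and then translate them into a convexity problem on $\Delta$.

### 2.1 Main Results

Let $f(w)=S(Aw)$. The *cost* of a convex function $g:\mathbb R^d\to\mathbb R$ is
$$\operatorname{cost}(g)=\operatorname{Lip}(\nabla g)\cdot\operatorname{osc}(f-g).$$
It is $+\infty$ if $g$ has no Lipschitz gradient or if $f-g$ is unbounded. The cost is invariant under the rescaling $g\mapsto\nu g(\cdot/\nu)$, so it does not depend on the smoothing parameter. The usual iteration bound for accelerated gradient descent on the surrogate is proportional to its square root [3, 4].

Let $r(A)$ be the radius of the smallest ball containing $A^\top\Delta$. The least possible cost is $r(A)^2/2$ (see [7] and Lemma 3). We define the *price*
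$$P_m=\sup_{d,\ A:\ r(A)>0}\ \ \inf_{D}\ \frac{\operatorname{cost}\big(S_D(A\,\cdot)\big)}{r(A)^2/2},$$
where $D$ ranges over penalties with $m$ variables. We define $P_{\rm com}$ in the same way with common penalties. In both cases $D$ may depend on $A$. Clearly $P_{\rm com}\ge P_1\ge P_2\ge\dots\ge1$.

**Theorem 1 (One variable).** *For all integers $1\le k\le n/2$,*
$$P_{\rm com}\asymp k+L\qquad\text{and}\qquad P_1\asymp\Lambda .$$
*The upper bound on $P_1$ is attained by a multiple of $\operatorname{Ent}$ plus a weighted sum of squares.*

In particular, once $n\ge e^{N/L}$, the price $P_1$ is of order $\big((1-p)\log\frac1{1-p}\big)^{-1}$.

**Theorem 2 (Several variables).** *For all integers $1\le k\le n/2$ and $m\ge1$:*

1. *if $m\le k/\Lambda^4$, then $P_m\asymp\Lambda$;*
2. *if $m\le kL$, then $P_m\gtrsim L$;*
3. *if $m\ge kL$, then $P_m\asymp1+kL^2/m$.*

Thus, as $p\to1$, order $kL^2$ variables are necessary and sufficient for a bounded price. The proofs are completed in Section 4.4.

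### 2.2 A Dual Criterion

We call $D$ *admissible* for $A$ if $D(q)-\frac12\|A^\top q\|^2$ is convex on $\Delta$. Let $\Gamma_m(A)$ be the infimum of $\operatorname{osc}_\Delta D$ over admissible penalties with $m$ variables.

**Lemma 3 (Duality).**

(a) *The least cost of a convex function is $r(A)^2/2$.*

(b) *We have $P_m=\sup_A2\Gamma_m(A)/r(A)^2$. The analogous formula holds for common penalties.*

(c) *Subtracting one vector from all rows changes neither $r(A)$ nor admissibility. We always have $r(A)\le G(A)$. If $\sum_ia_i=0$, then $G(A)\le4r(A)$.*

*Proof.* (a) The function $f$ is the support function of $X=A^\top\Delta$. Conjugating the inequalities between $g$ and $f$ shows that, when $f-g$ is bounded, $g^*$ has domain $X$ and $\operatorname{osc}_Xg^*=\operatorname{osc}(f-g)$. Also, $\nabla g$ is $\beta$-Lipschitz if and only if $\beta g^*-\frac12\|\cdot\|^2$ is convex.

If $z$ minimizes $g^*$, we get $\beta(g^*(x)-g^*(z))\ge\frac12\|x-z\|^2$ on $X$. So the cost is at least $r(A)^2/2$. Equality holds for $g^*=\frac12\|\cdot-z\|^2$ on $X$, with $z$ the center of the smallest enclosing ball.

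(b) For $g=S_D(A\,\cdot)$ we have $g^*(x)=\min\{D(q):q\in\Delta,\ A^\top q=x\}$. If $D$ is admissible, then $g^*-\frac12\|\cdot\|^2$ is convex by partial minimization. Hence $\operatorname{cost}(g)\le\operatorname{osc}_\Delta D$, which gives one inequality.

Conversely, consider $A_\varepsilon=[A,\ \varepsilon I_n]$. Its transpose is injective, so $g=S_D(A_\varepsilon\,\cdot)$ satisfies $g^*(A_\varepsilon^\top q)=D(q)$. If $\beta=\operatorname{Lip}(\nabla g)$ is finite, then $\beta D$ is admissible for $A_\varepsilon$, hence for $A$. Thus $\operatorname{cost}(g)=\operatorname{osc}_\Delta(\beta D)\ge\Gamma_m(A)$. Since $r(A_\varepsilon)\le r(A)+\varepsilon/\sqrt k$, we conclude by letting $\varepsilon\to0$.

(c) The subtraction translates $X$ and changes $\|A^\top q\|^2$ by an affine function on $\Delta$. The inclusion $\Delta\subset K_k$ gives $r\le G$.

Now let $\sum_iu_i=0$. We claim that $\|u_+\|_{(k)}\le2S(u)$. This is clear if $u$ has at least $k$ positive entries. If it has $j<k$ positive entries, with sum $\sigma$, then $kS(u)\ge\sigma-\frac{k-j}{n-j}\sigma\ge\sigma/2$. Therefore $\|u\|_{(k)}\le2(S(u)+S(-u))$. For $u=Aw$ with $\|w\|=1$, the sum $S(u)+S(-u)$ is a width of $X$, and so is at most $2r(A)$. ∎

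**Remark 1 (Offsets and dimension).** Adding a linear function preserves admissibility. Our upper bounds on error and smoothness therefore hold for $S(Aw+b)$, with one penalty for all $b$. Our lower bounds use the matrices $A_\varepsilon$, which have more than $n$ columns.

## 3 Data-Adapted Smoothings

By Lemma 3 and scaling, it suffices in this section to construct admissible penalties when $G(A)\le1$. The Hessian of $\operatorname{Ent}$ satisfies $\sum_ih_i^2/q_i\ge\|h\|_1^2$. Hence, for a positive semidefinite quadratic form $Q$ and $\alpha\ge0$,
$$\|A^\top h\|^2\le\alpha\|h\|_1^2+Q(h)\ \text{ for all }h\quad\Longrightarrow\quad\alpha\operatorname{Ent}+\tfrac12Q\ \text{ is admissible.}\tag{1}$$

### 3.1 Entropy Plus Weighted Squares

The entropy handles the bounded part of the losses. The weighted squares handle the excesses
$$e_i(w)=\big(|a_i^\top w|-\|Aw\|_{(k)}\big)_+ .\tag{2}$$

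**Lemma 4 (Average excess).** *Let $G(A)\le1$. Let $\mu$ be a finitely supported probability on the unit sphere, and put $\sigma_i=\|e_i\|_{L^2(\mu)}$. If $H$ indexes the $k$ largest $\sigma_i$, then*
$$\sum_{i\in H}\sigma_i\le2k\qquad\text{and}\qquad\sum_{i\notin H}\sigma_i^2\lesssim k\Lambda .$$

*Proof.* Write $u_i(w)=a_i^\top w$. Let $\xi$ be a centered Gaussian vector with covariance $\mathbb E_\mu ww^\top$. The map $u_i\mapsto a_i^\top\xi$ preserves $L^2$ norms and distances, and
$$\mathbb E\|A\xi\|_{(k)}\le\mathbb E\|\xi\|\le1.\tag{3}$$
Thus $\sum_H\sigma_i\le\sqrt{\pi/2}\ \mathbb E\sum_H|a_i^\top\xi|\le2k$. In particular, $\sigma_i\le2$ outside $H$. The second inequality follows from two claims.

*Claim 1: $\sum_{i\notin H}\sigma_i^2\le2k(1+\log k)$.* We use an exhaustion argument in the style of Nikishin [13]. Call a set $W$ with $1\le|W|\le k$ *heavy* if $\|\sum_W\pm a_i\|^2>2k|W|$ for some signs. Let $U$ be the union of a maximal family of disjoint heavy sets.

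Suppose $|U|\ge k$. Then some subfamily covers $t$ indices, with $k\le t<2k$. Multiplying the signed sum of each of its sets by an independent random sign, we find a signed sum of $t$ rows with squared norm larger than $2kt\ge t^2$. This contradicts $G_t\le1$. So $|U|<k$.

Fix a unit vector $w$. By maximality, for $j\le k$ the $j$-th largest $|u_i(w)|$ outside $U$ is at most $\sqrt{2k/j}$. Fewer than $k$ excesses are nonzero, so $\sum_{i\notin U}e_i(w)^2\le2k(1+\log k)$. We integrate over $\mu$ and use $\sum_{i\notin H}\sigma_i^2\le\sum_{i\notin U}\sigma_i^2$.

*Claim 2: $\sum_{i\notin H}\sigma_i^2\lesssim kN/L$.* Give the indices the distance $\|u_i-u_j\|_{L^2(\mu)}$. Let $M=\lceil\sqrt N\rceil$ and $\delta=C/\sqrt L$. For $C$ large, Sudakov's inequality gives $\mathbb E\max_{i\in W}a_i^\top\xi>1$ for every $\delta$-separated set $W$ of size $M$. By (3), there cannot be $k$ disjoint such sets.

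Remove a maximal disjoint family of them. The remaining indices split into fewer than $M$ clusters of diameter at most $2\delta$. Remove also the clusters with fewer than $k$ elements. In total, at most $2kM$ indices are removed.

The mean $\bar u$ of a surviving cluster satisfies $|\bar u(w)|\le\|Aw\|_{(k)}$ for every $w$. For $i$ in this cluster we get $e_i\le|u_i-\bar u|$, so $\sigma_i\le2\delta$. Hence $\sum_{i\notin H}\sigma_i^2\le4n\delta^2+8kM\lesssim kN/L$. ∎

We pass from averages to weights by the minimax argument behind Pietsch factorization [10].

**Proposition 5 (Weights).** *If $G(A)\le1$, there is $\omega\in\mathbb R_+^n$ with $\|\omega\|_{(k)}\lesssim k\Lambda$ such that*
$$\|A^\top h\|^2\le2\|h\|_1^2+\sum_i\omega_ih_i^2\qquad\text{for all }h\in\mathbb R^n.$$
*Consequently, $P_1\lesssim\Lambda$.*

*Proof.* Consider the compact convex set $\mathcal Z=\{z\in\mathbb R^n_+:\sum_iz_i\le2k^2\}$ and the function
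$$F(z,\mu)=\sum_i\frac{\mathbb E_\mu e_i^2}{k\Lambda+z_i}.$$
It is continuous and convex in $z$, and affine in $\mu$. Given $\mu$, take $z_i=k\sigma_i$ on $H$ and $z_i=0$ elsewhere. Lemma 4 gives $z\in\mathcal Z$ and $F(z,\mu)\le C$.

By the minimax theorem, a single $z\in\mathcal Z$ satisfies $\sum_ie_i(w)^2/(k\Lambda+z_i)\le C$ for all unit $w$. Since $|a_i^\top w|\le1+e_i(w)$, Cauchy–Schwarz gives
$$h^\top Aw\le\|h\|_1+\Big(C\sum_i(k\Lambda+z_i)h_i^2\Big)^{1/2}.$$
The inequality follows with $\omega_i=2C(k\Lambda+z_i)$.

By (1), the penalty $2\operatorname{Ent}(q)+\frac12\sum_i\omega_iq_i^2$ is admissible. Its oscillation is at most $2L+\|\omega\|_{(k)}/(2k)\lesssim\Lambda$. ∎

### 3.2 Using More Variables

With many variables, a random sketch of the data can replace most of the entropy.

**Proposition 6 (Sketched penalty).** *If $m\ge kL$, then $P_m\lesssim1+kL^2/m$.*

*Proof.* If $L<2$, then $\Lambda\lesssim1$ and Proposition 5 applies. So let $L\ge2$, which gives $m-k\ge m/2$, and let $G(A)\le1$.

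Random signs show that fewer than $k$ rows have $\|a_i\|^2>k$. Write $A=A_1+A_2$, where $A_1$ keeps these rows and $A_2$ keeps the others. Set
$$T=\{A_2^\top h:\ \|h\|_1\le1,\ \|h\|\le k^{-1/2}\}\supset A_2^\top\Delta .$$
Let $\tau=\sqrt{2kL}$. A centered Gaussian variable $X$ of variance at most $k$ satisfies $\mathbb E(|X|-\tau)_+^2\le ke^{-L}$. For $\xi$ standard Gaussian, this yields
$$\gamma(T):=\mathbb E\sup_{x\in T}|\xi^\top x|\le\tau+k^{-1/2}\big(nke^{-L}\big)^{1/2}\lesssim\sqrt{kL}.$$
The matrix deviation inequality [12, Thm. 9.1.1] states that a matrix $Z$ with $m-k$ rows and independent $\mathcal N(0,\frac1{m-k})$ entries satisfies
$$\mathbb E\sup_{x\in T}\big|\|Zx\|-\|x\|\big|\lesssim\gamma(T)/\sqrt{m-k}.$$
Fix $Z$ for which this supremum $\delta$ satisfies $\delta^2\lesssim kL/m\le1$. By homogeneity,
$$\|A^\top h\|^2\le4\|A_1^\top h\|^2+4\|ZA_2^\top h\|^2+4\delta^2k\|h\|^2+4\delta^2\|h\|_1^2 .$$
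The first two terms involve at most $(k-1)+(m-k)$ linear forms, so (1) gives an admissible penalty with $m$ variables. On $\Delta$, each of $\|A_1^\top q\|$, $\|A_2^\top q\|$ and $k\|q\|^2$ is at most $1$. The oscillation is thus at most $2+2(1+\delta)^2+2\delta^2+4\delta^2L\lesssim1+kL^2/m$. ∎

## 4 Hard Data Sets

Section 4.1 gives a condition on $A$ that forces every admissible penalty to be large. We verify it for multiscale data in Section 4.2 and for Gaussian data in Section 4.3.

### 4.1 From Sparse Directions to Curvature

We identify $\mathbb R^I$ with the vectors supported on $I$, and write $A_I$ for the rows indexed by $I$. Fix $m$. We say that $A$ is *$(s,\rho)$-rigid* if, for every $I$ with $|I|\ge n/2$, every subspace $V\subset\mathbb R^I$ of codimension at most $m$ contains a vector $h\ne0$ with at most $s$ nonzero entries and
$$\|A^\top h\|^2\ge\rho s\|h\|^2.$$

**Lemma 7 (Scales add up).** *Let $\mathcal S\subset\{k,2k,4k,\dots\}\cap[k,n/4]$. If $A$ is $(s,\rho)$-rigid for every $s\in\mathcal S$, then $\Gamma_m(A)\ge\rho|\mathcal S|/16$.*

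*Proof.* Let $D$ be admissible. A uniformly random vertex of $\Delta$ has mean $(1/n,\dots,1/n)$. Applying Jensen's inequality to $\chi$, we get
$$\operatorname{osc}_\Delta D\ge\sum_i\Big[\tfrac kn\varphi_i(1/k)+\big(1-\tfrac kn\big)\varphi_i(0)-\varphi_i(1/n)\Big].$$
Each convex function $\varphi_i$ has a second-order expansion almost everywhere, with second derivative $\varphi_i''\ge0$. Subtracting a tangent at $1/n$ leaves the bracket unchanged. After this subtraction, $\varphi_i(1/n)=0$, $\varphi_i(0)\ge0$ and $\varphi_i(1/k)\ge\frac1{2k}\int_{1/n}^{1/(2k)}\varphi_i''$.

The intervals $T_s=(\frac1{4s},\frac1{2s})$, for $s\in\mathcal S$, are disjoint and lie in this range of integration. Therefore
$$\operatorname{osc}_\Delta D\ge\frac1{2n}\sum_{s\in\mathcal S}\sum_i\int_{T_s}\varphi_i''.\tag{4}$$

Fix $s\in\mathcal S$. Let $I$ be the set of indices $i$ such that $\varphi_i''(t_i)<\rho s$ at some point $t_i\in T_s$ of second-order expansion. Suppose $|I|\ge n/2$. Rigidity gives a vector $h$ in
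$$V=\Big\{h\in\mathbb R^I:\ \sum_ih_i=0,\ Bh=0\Big\}.$$
Set $q_i=t_i$ on the support of $h$. This uses mass at most $1/2$. Spread the remaining mass evenly over the other indices, of which there are at least $3n/4\ge k$.

Then $q+\varepsilon h\in\Delta$ for small $|\varepsilon|$, and $\chi(B\,\cdot)$ is constant on this segment. Admissibility gives
$$\|A^\top h\|^2\le\sum_{i\in I}\varphi_i''(t_i)h_i^2<\rho s\|h\|^2,$$
a contradiction.

So $\varphi_i''\ge\rho s$ almost everywhere on $T_s$ for at least $n/2$ indices. Each $s$ then contributes at least $\rho/16$ to (4). ∎

Both constructions obtain sparse vectors from the following standard fact.

**Lemma 8 (Sparse extreme points).** *Let $V\subset\mathbb R^I$ have codimension at most $m$, and let $y\in\mathbb R^I$. Every extreme point $h$ of $K_t\cap(y+V)$ has at most $t+m+1$ nonzero entries, and $\|h\|^2\le1/t$.*

*Proof.* We have $\|h\|^2\le\|h\|_1\|h\|_\infty\le1/t$, and at most $t$ entries have modulus $1/t$. If $m+2$ entries had modulus in $(0,1/t)$, they would support a nonzero $z\in V$ with $\sum_i\operatorname{sign}(h_i)z_i=0$. Then $h\pm\varepsilon z$ would be feasible for small $\varepsilon$. ∎

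### 4.2 Sparse Features at Many Scales

In our main example, each data point has sparse features of one magnitude, chosen among $J$ dyadic scales. Along a coordinate direction, all $J$ scales contribute equally to the sum of squared losses, which a separable penalty must pay for. Their contributions to the superquantile, in any direction, add up to a constant.

**Proposition 9 (Multiscale data).** *There is an absolute constant $C_0$ with the following property. Let $J\ge2$ be an integer and $\ell=\lceil2\log J\rceil$. If $N\ge J\ell$ and $k\ge C_0\max\{8^J,mJ^4\}$, then $P_m\gtrsim J$.*

*Proof.* We construct $A$ with $G(A)\lesssim1$ and $\Gamma_m(A)\gtrsim J$. Appending zero rows preserves $G$. It cannot decrease $\Gamma_m$, since a penalty can be restricted to a face of $\Delta$. So we may assume $N=J\ell\ge4$.

Note that $2\le\ell\le J$, $e^{-\ell}\le1/N$ and $\ell^2\lesssim J$. Put $d=\lfloor k/(100J)\rfloor$. For $C_0$ large,
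$$d\ge1600\,\ell\,4^J,\qquad256N\sqrt{20m/d}\le\tfrac18,\qquad m+1\le k/4,\qquad k\ge72.\tag{5}$$

The rows of $A$ are independent copies of the following vector $a\in\mathbb R^d$. Draw a scale $j$ uniformly in $\{1,\dots,J\}$. Given $j$, the entries are independent. Each equals $2^j$ or $-2^j$, with probability $4^{-j}/(2\ell)$ for each sign, and equals $0$ otherwise. Writing $\mathbb E_j$ for the expectation given $j$, we have $\mathbb E_jaa^\top=I_d/\ell$.

*Claim 1: for $\|w\|\le1$, we have $\mathbb E(|a^\top w|-3)_+\le9/N$.*

Given $j$, put $x_t=2^j|w_t|$. Call the coordinate $t$ large if $x_t>1$, medium if $1/\ell<x_t\le1$, and small otherwise. Split $a^\top w=X+Y+Z$ accordingly. Then
$$(|a^\top w|-3)_+\le|X|+Y^4+(|Z|-2)_+ .$$

For the large coordinates, $\mathbb E_j|X|\le\frac1\ell\sum_{\rm large}w_t^2/x_t$. Since $x_t$ doubles with $j$, we get $\sum_j\mathbb E_j|X|\le2/\ell$.

For the medium coordinates, let $\theta_j=\sum_{\rm medium}w_t^2\le1$. Then
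$$\mathbb E_jY^4\le\frac1\ell\sum_{\rm medium}w_t^2x_t^2+\frac{3\theta_j^2}{\ell^2}.$$
The first terms sum over $j$ to at most $4/(3\ell)$. Each coordinate is medium for at most $1+\log_2\ell\le\ell$ scales, so $\sum_j\theta_j^2\le\ell$. Hence $\sum_j\mathbb E_jY^4\le5/\ell$.

For the small coordinates, we use $\cosh y-1\le y^2$ on $[-1,1]$ to get
$$\mathbb E_je^{\pm\ell Z}\le\exp\Big(\sum_{\rm small}4^{-j}\ell x_t^2\Big)\le e^\ell.$$
Thus $\mathbb E_j(|Z|-2)_+\le\mathbb E_je^{\ell(|Z|-2)}\le2e^{-\ell}\le2/N$.

Averaging the three bounds over $j$ proves the claim.

*Claim 2: with positive probability, the following all hold.*

(i) $G(A)\le130$.

(ii) $\sum_i\big|\|a_i\|^2-d/\ell\big|\le Jkd/4$.

(iii) $\|A^\top A\|_F^2\le20d(Jk)^2$.

(iv) Every column has at most $k/2$ nonzero entries.

We use $n/\ell=Jk$ throughout. Let $\psi(x)=(|x|-3)_+$, so that $\|Aw\|_{(k)}\le3+\frac1k\sum_i\psi(a_i^\top w)$. We apply Claim 1, symmetrization, and the contraction inequality for the $1$-Lipschitz function $\psi$ [14, Ch. 26]. With independent signs $\varepsilon_i$, this gives
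$$\mathbb E\sup_{\|w\|\le1}\sum_i\psi(a_i^\top w)\le9k+2\,\mathbb E\Big\|\sum_i\varepsilon_ia_i\Big\|\le9k+2\sqrt{Jkd}\le10k.$$
So $\mathbb E\,G(A)\le13$.

Given $j$, the variable $\|a\|^2$ has mean $d/\ell$. Its variance is at most $4^Jd/\ell\le(d/\ell)^2/1600$, by (5). The sum in (ii) thus has mean at most $Jkd/40$. Moreover,
$$\mathbb E\|A^\top A\|_F^2\le\|\mathbb EA^\top A\|_F^2+n\,\mathbb E\|a\|^4\le d(Jk)^2+2n(d/\ell)^2\le2d(Jk)^2 .$$
By Markov's inequality, each of (i)–(iii) fails with probability at most $1/10$.

The support size of a column is binomial with mean at most $k/3$. By Chebyshev's inequality and a union bound, (iv) fails with probability at most $12d/k\le1/10$. This proves the claim, and we fix such a matrix $A$.

*Claim 3: $A$ is $(k,J/25)$-rigid.*

Let $I$ and $V$ be given. Let $\Pi$ be the orthogonal projector of $\mathbb R^I$ onto $V^\perp$, and let $v_1,\dots,v_d$ be the columns of $A_I$. By (ii) and (iii),
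$$\sum_t\|v_t\|^2\ge\frac{Jkd}4,\qquad\sum_t\|\Pi v_t\|^2=\operatorname{tr}(\Pi A_IA_I^\top)\le\sqrt m\,\|AA^\top\|_F\le Jk\sqrt{20md}.$$
By (5) and averaging, some column $v$, with $y=\Pi v$, satisfies
$$\|v\|^2\ge Jk/8+256N\|y\|^2 .\tag{6}$$

The vector $v-y$ lies in $V$, but $y$ may be dense. To sparsify it, let $s=\lfloor k/8\rfloor\ge k/9$. Write $y=y_1+y_2$, where $y_1$ keeps the $s$ entries of largest modulus. Then $y_2\in\|y\|_1K_s$. Lemma 8 provides $y_3\in y_2+V$ with at most $s+m+1$ nonzero entries and
$$\|y_3\|\le\|y\|_1/\sqrt s\le3\sqrt N\|y\|.$$
Set $h=v-y_1-y_3\in V$. By (iv) and (5), it has at most $k/2+2s+m+1\le k$ nonzero entries. By (6), we have $\|h-v\|\le4\sqrt N\|y\|\le\|v\|/4$. Since $v^\top h$ is a coordinate of $A^\top h$,
$$\|A^\top h\|\ge v^\top h\ge\tfrac34\|v\|^2\ge\tfrac35\|v\|\|h\| .$$
Using (6) again, we obtain $\|A^\top h\|^2\ge Jk\|h\|^2/25$, which proves the claim.

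Lemma 7 with $\mathcal S=\{k\}$ now gives $\Gamma_m(A)\ge J/400$. We conclude by (i) and Lemma 3. ∎

### 4.3 Gaussian Features

The previous example forces a large curvature on one interval $T_s$. Gaussian data force a moderate curvature on about $L$ intervals, and they resist more variables. The estimate needed is a lower bound on a Gelfand width, in the spirit of [15]. We derive it from two classical theorems.

- *Dvoretzky–Milman* [16, Ch. 4]. Let $|\cdot|\le b\|\cdot\|$ be a norm on $\mathbb R^d$, and let $\xi$ be standard Gaussian. There is a subspace of dimension at least $\lfloor c(\mathbb E|\xi|/b)^2\rfloor$ on which $|w|\ge\|w\|\,\mathbb E|\xi|/(2\sqrt d)$.
- *Krein–Krasnoselskii–Milman* [17, Lemma 2.c.8]. If $E,F$ are subspaces of a finite-dimensional normed space and $\dim E>\dim F$, then $E$ contains a unit vector at distance $1$ from $F$.

**Proposition 10 (Gaussian data).** *For every $m\ge1$, we have $P_m\gtrsim L^2/(L+m/k)$.*

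*Proof.* We choose a large absolute constant $C_1$, and then a large absolute constant $L_0$. The constants in the Gaussian estimates below do not depend on either. Since $P_m\ge1$, we may assume $L\ge L_0$ and $m\le kL^2$.

Let $d=\lceil C_1\max\{m,kL\}\rceil$. Then $k\le d\le n/2$. Also $d\ge C_1\log n$, because $N^k\ge n$. Let $A\in\mathbb R^{n\times d}$ have independent standard Gaussian entries.

A signed sum of $t$ rows has norm larger than $\sqrt t(\sqrt d+x)$ with probability at most $e^{-x^2/2}$. There are at most $(2en/t)^t$ such sums. We also have $\mathbb P(\|a_i-a_j\|^2<d)\le e^{-d/16}$ for $i\ne j$. By union bounds with $t=k$ and $t=d$, we can fix $A$ such that any $d$ rows are linearly independent and
$$G(A)^2\lesssim d/k,\qquad G_d(A)^2\lesssim L,\qquad\|a_i-a_j\|^2\ge d\quad(i\ne j).\tag{7}$$

Let $\mathcal S=\{k,2k,4k,\dots\}\cap[4d,\ k\sqrt N]$. For $L_0$ large, $k\sqrt N\le n/4$ and $|\mathcal S|\ge L/2$. We show that $A$ is $(s,cL)$-rigid for each $s\in\mathcal S$.

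Let $I$ and $V$ be given, and put $t=\lfloor s/2\rfloor\ge d$. By (7), the norm $|w|=\|A_Iw\|_{(t)}$ satisfies $|w|\lesssim\sqrt L\|w\|$. Split $I$ into $t$ groups of size at least $\lfloor\sqrt N\rfloor$. Then $|\xi|$ is at least the average of the groupwise maxima of $a_i^\top\xi$. Sudakov's inequality and (7) give $\mathbb E|\xi|\gtrsim\sqrt{dL}$.

By the Dvoretzky–Milman theorem, $|w|\gtrsim\sqrt L\|w\|$ on a subspace $E$ of dimension at least $\lfloor cd\rfloor$. This dimension exceeds $m$ when $C_1$ is large.

Apply the Krein–Krasnoselskii–Milman theorem to $A_IE$ and $V^\perp$ in $(\mathbb R^I,\|\cdot\|_{(t)})$. It gives $w\in E$ with $\|w\|=1$ such that $A_Iw$ is at distance $|w|$ from $V^\perp$. By Hahn–Banach, some $h\in K_t\cap V$ satisfies $h^\top Aw=|w|\gtrsim\sqrt L$.

The convex function $\|A^\top h\|$ attains its maximum over $K_t\cap V$ at an extreme point $h$. By Lemma 8, this point has at most $t+m+1\le s$ nonzero entries, and $s\|h\|^2\le3$. Hence $\|A^\top h\|^2\gtrsim L\gtrsim Ls\|h\|^2$, as required.

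Lemma 7 gives $\Gamma_m(A)\gtrsim L^2$, while (7) gives $r(A)^2\lesssim L+m/k$. ∎

### 4.4 Comparison with Common Penalties and Proof of the Theorems

For common penalties, two outliers are enough to cause a loss of order $k$.

**Example 1 (Two outliers).** Let $k\ge2$ and $d=1$. Take $a_1=k$, $a_2=-k$ and all other rows zero, so that $r(A)=1$. Let $D(q)=\sum_i\varphi(q_i)$ be admissible.

For each $t\in(0,1/k)$, there is $q\in\Delta$ with $q_1=q_2=t$. Convexity in the direction $(1,-1,0,\dots,0)$ gives
$$\varphi(t+\varepsilon)+\varphi(t-\varepsilon)-2\varphi(t)\ge2k^2\varepsilon^2$$
whenever $t\pm\varepsilon\in[0,1/k]$. Thus $\varphi(t)-k^2t^2$ is convex. Comparing a vertex of $\Delta$ with its center, Jensen's inequality gives $\operatorname{osc}_\Delta D\ge k^2(1/k-1/n)\ge k/2$. By Lemma 3(b), $P_{\rm com}\ge k$. ∎

*Proof of Theorems 1 and 2.* Parts 2 and 3 of Theorem 2 follow from Propositions 6 and 10, together with $P_m\ge1$.

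Next, let $J=\lfloor c\min\{N/L,\ \log k,\ (k/m)^{1/4}\}\rfloor$ with $c$ small. If $J\ge2$, the hypotheses of Proposition 9 hold. Otherwise we use $P_m\ge1$. In both cases,
$$P_m\gtrsim\min\{N/L,\ \log k,\ (k/m)^{1/4}\}.$$
Suppose $m=1$ or $m\le k/\Lambda^4$. Then this bound is $\gtrsim\min\{N/L,\log k\}$. We also have $m\lesssim k$, so Proposition 10 gives $P_m\gtrsim L$. Since $\Lambda\le L+\min\{N/L,\log k\}$, we obtain $P_m\gtrsim\Lambda$. Proposition 5 gives the matching upper bound.

Finally, $P_{\rm com}\ge P_1\gtrsim L$ and Example 1 give $P_{\rm com}\gtrsim k+L$. Conversely, if $G(A)\le1$, then
$$\|A^\top h\|^2\le\max\{\|h\|_1,k\|h\|_\infty\}^2\le\|h\|_1^2+k^2\|h\|^2.$$
By (1), the common penalty $\operatorname{Ent}+\frac{k^2}2\|\cdot\|^2$ is admissible. Its oscillation is at most $L+k/2$. ∎

## 5 Conclusion

For linear losses, the separable smoothing of [2] can be improved from a worst-case price of order $k+\log(n/k)$ to one of order $\min\{\log n,(n/k)/\log(n/k)\}$, and no further. The optimal order is reached by adding its two penalties and weighting the Euclidean one. Improving on this order requires a dual problem with more than $k/\log^4n$ variables.

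The order of $P_m$ remains undetermined in the window $k/\Lambda^4<m<kL$, where it lies between $cL$ and $C\Lambda$. We have not addressed nonlinear losses or the price in a fixed small dimension.

## Appendix: Learning the Weights

The weights of Proposition 5 come from a minimax argument. We show that the convergence rate they give can be reached without computing them. The method combines optimistic updates [18] with diagonal adaptive weights [19]. The new ingredient in its analysis is Lemma 4.

We minimize $f(w)=S(Aw+b)$ over a closed convex set $W$, starting from $w_0\in W$. Let $\bar A$ be $A$ with its mean row subtracted, and define $e_i$ by (2) for $\bar A$. Given $\gamma,\kappa>0$, write
$$u_t=Aw_t+b,\qquad U_t=\sum_{s=1}^tu_s,\qquad\delta_t=w_t-w_{t-1},\qquad E_{t,i}=\Big(\sum_{s=1}^te_i(\delta_s)^2\Big)^{1/2}.$$
For $t\ge1$, the iteration is
$$D_t(q)=\kappa\operatorname{Ent}(q)+\frac k2\sum_i(\kappa\Lambda+E_{t-1,i})q_i^2,$$
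$$q_t=\nabla S_{D_t}(U_{t-1}+u_{t-1}),\qquad w_t=\operatorname{proj}_W(w_{t-1}-\gamma A^\top q_t).$$
Each step uses one separable oracle call, one projection, and one product with each of $A$ and $A^\top$.

**Proposition 11 (Adaptive weights).** *Suppose we are given positive bounds $G\ge4r(A)$ and $R\ge\|w^\star-w_0\|$, where $w^\star\in W$. Take $\gamma=R/(G\sqrt\Lambda)$ and $\kappa=4C_2\gamma G^2$, for a suitable absolute constant $C_2$. Then $\bar w=\frac1T\sum_{t=1}^Tw_t$ satisfies*
$$f(\bar w)-f(w^\star)\lesssim GR\sqrt\Lambda/T .$$

*Proof.* Let $V^2=\sum_{t\le T}\|\delta_t\|^2$. Summing the optimality conditions of the projections gives
$$\sum_tq_t^\top u_t\le Tf(w^\star)+\frac{R^2-V^2}{2\gamma}.\tag{8}$$

Put $D_0=D_1$, $\Phi_t=S_{D_t}(U_t)$ and $h=\nabla S_{D_t}(U_t)-q_t$. Strong convexity of $D_t$ and the inequality $D_t\ge D_{t-1}$ give $\Phi_t\le\Phi_{t-1}+q_t^\top u_t+\zeta_t$, where
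$$\zeta_t=h^\top A\delta_t-\frac\kappa2\|h\|_1^2-\frac k2\sum_i(\kappa\Lambda+E_{t-1,i})h_i^2 .$$
We have $\sum_ih_i=0$ and, by Lemma 3(c), $G(\bar A)\le G$. Hence
$$h^\top A\delta_t\le G\|\delta_t\|\|h\|_1+\sum_ie_i(\delta_t)|h_i|.$$
For $e\ge0$, $x>0$ and $0\le y\le1/k$, we have
$$ey-\tfrac k2xy^2\le\frac1k\min\Big\{e,\frac{e^2}{2x}\Big\}\le\frac{2e^2}{k(x+e)}.$$
We apply this with $y=|h_i|$ and use $E_{t,i}\le E_{t-1,i}+e_i(\delta_t)$ to get
$$\zeta_t\le\frac{G^2\|\delta_t\|^2}{2\kappa}+\frac2k\sum_i\frac{e_i(\delta_t)^2}{\kappa\Lambda+E_{t,i}}.$$
For each $i$, the last fractions sum over $t$ to at most $\min\{2E_{T,i},\ E_{T,i}^2/(\kappa\Lambda)\}$.

If $V>0$, apply Lemma 4 to $\bar A/G$ and to the probability with mass $\|\delta_t\|^2/V^2$ at $\delta_t/\|\delta_t\|$. The $k$ largest $E_{T,i}$ then sum to at most $2kGV$, and the squares of the others sum to at most $Ck\Lambda G^2V^2$. Both bounds are trivial if $V=0$. Consequently, for an absolute constant $C_2$,
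$$\sum_t\zeta_t\le8GV+\frac{C_2G^2V^2}\kappa,\qquad\max_\Delta D_T-\min_\Delta D_1\le2\kappa\Lambda+GV .$$

Finally, $\Phi_T\ge Tf(\bar w)-\max_\Delta D_T$ and $\Phi_0=-\min_\Delta D_1$. Combining these bounds with (8) and the choice of $\kappa$, we obtain
$$T\big(f(\bar w)-f(w^\star)\big)\le\frac{R^2}{2\gamma}+2\kappa\Lambda+9GV-\frac{V^2}{4\gamma}\le\frac{R^2}{2\gamma}+(8C_2\Lambda+81)\gamma G^2 .$$
The choice of $\gamma$ gives the result. ∎
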